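# A direct existence proof for Stampacchia type implicit variational inequalities with multivalued maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Yang, Ansari and Kassay proved that a Stampacchia type generalized implicit variational inequality is solvable under convexity, upper semicontinuity and coercivity assumptions, when the operator has compact values and is pseudomonotone on a segment-dense set. We give a short proof of their theorem in its full generality. If no solution existed, an explicit family of open sets would cover the domain, and one application of Brouwer's theorem on a simplex would give a contradiction. No other existence theorem is used, and Brouwer's theorem is itself a special case of the result.

*MSC:* 49J40; 49J53; 47H04

*Keywords:* Implicit variational inequalities; Segment-dense sets; Dense pseudomonotonicity; Brouwer's fixed point theorem

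## 1. Introduction and formulations

Let $C$ be a nonempty convex set in a real Hausdorff topological vector space $Y$, and let $X$ be a second such space. Given multivalued maps $T:C\times C\to 2^X$ and $F:X\times C\times C\to 2^{\mathbb R}$ with nonempty values, the *Stampacchia type generalized implicit variational inequality problem* of [9] reads

$$
\text{(SGIVIP)}\qquad
\begin{cases}
\text{Find } \bar u\in C \text{ such that}\\
\sup F(T(\bar u,\bar u),v,\bar u)\geqslant 0\quad\text{for all } v\in C.
\end{cases}
$$

Here $F(A,v,u)$ stands for $\bigcup_{x\in A}F(x,v,u)$. For paired spaces, the choice $F(x,v,u)=\{\langle x,v-u\rangle\}$ gives the *generalized variational inequality problem*

$$
\text{(GVIP)}\qquad
\begin{cases}
\text{Find } \bar u\in C \text{ such that}\\
\displaystyle\sup_{x\in T(\bar u,\bar u)}\langle x,v-\bar u\rangle\geqslant 0\quad\text{for all } v\in C.
\end{cases}
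$$

Chen [4] treated (GVIP) for semi-monotone maps, and Kassay and Kolumbán [7] treated it for semi-pseudomonotone maps. For operators of one variable, Luc [11] showed that pseudomonotonicity is needed only on a segment-dense set. Lin, Yang, Ansari and Kassay combined these directions in their main result [9, Theorem 3.1]. László and Viorel [8] later studied equilibrium problems under a different density condition.

The proof in [9] is the only one we know of in this generality. It introduces two auxiliary Minty problems and shows that both are equivalent to (SGIVIP). It then solves them by applying the Fan–KKM theorem [6] to the closures of one family of sets and comparing these closures with a second family. Its limit arguments rely on a maximum theorem from [10].

The proof below needs no auxiliary problem, KKM map or maximum theorem. It follows a single strict inequality along two line segments to obtain an open cover of $C$, and then applies Brouwer's theorem. Each point need only lie in *some* member of the cover, so no equivalence between problems has to be proved.

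The individual devices are known, and our contribution is the shorter route through them. The closest predecessor in method is Tarafdar [13], who argued by contradiction through an open cover for single-valued monotone hemicontinuous operators on compact convex sets. The first segment argument is Minty's [12], and the second is the use of segment-density made in [9,11]. Passing from an open cover to Brouwer's theorem is Browder's method [3]; the distance weights we use also appear in [5, Proposition 3.1]. The compactness argument in Lemma 3.1(b) is the usual one behind Berge's theorem [1].

Section 2 fixes the terminology. Section 3 contains the theorem and its proof, followed by remarks on Brouwer's theorem and on the continuity required of $F$.

## 2. Preliminaries

We write $[a,b]$ for the closed line segment with end points $a,b\in Y$, and $\mathbb R_+=[0,\infty)$. Subsets of topological spaces carry the relative topology.

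**Definition 2.1.** A multivalued map $S:P\to 2^Q$ between topological spaces is *upper semicontinuous* if $\{p\in P:S(p)\subseteq G\}$ is open whenever $G\subseteq Q$ is open.

Taking complements gives the formulation by closed sets used in [9].

**Definition 2.2.** A multivalued map $H:C\to 2^{\mathbb R}$ is *$\mathbb R_+$-convex* if, for all $v,v'\in C$ and $t\in[0,1]$,

$$
H(tv+(1-t)v')\subseteq tH(v)+(1-t)H(v')-\mathbb R_+ .
$$

The following is the only theorem that we quote.

**Theorem 2.1** (Brouwer [2]). *Every continuous map of the simplex*

$$
\Delta=\Big\{\lambda\in\mathbb R_+^{\,n+1}:\ \lambda_0+\dots+\lambda_n=1\Big\}
$$

*into itself has a fixed point.*

## 3. Existence of solutions of (SGIVIP)

For $w,v,u\in C$ put

$$
\varphi(w,v,u):=\sup F(T(w,u),v,u)\in(-\infty,+\infty].
$$

Thus $\bar u$ solves (SGIVIP) exactly when $\varphi(\bar u,v,\bar u)\geqslant0$ for all $v\in C$.

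**Definition 3.1** (Luc [11]). A set $C_0\subseteq C$ is *segment-dense* in $C$ if every $w\in C$ is a cluster point of $[w,w_0]\cap C_0$ for some $w_0\in C_0$.

**Definition 3.2** ([9]). Given such a set $C_0$, the map $T$ is *densely pseudomonotone in the first argument with respect to $F$* if, for all $u\in C$ and $z\in C_0$,

$$
\varphi(u,z,u)\geqslant0\quad\text{implies}\quad\varphi(z,z,u)\geqslant0 .
$$

The next statement is [9, Theorem 3.1], except that we do not require the values of $F$ to be compact.

**Theorem 3.1.** *Suppose that $C_0$ is segment-dense in the convex set $C\subseteq Y$ and that $T:C\times C\to2^X$ has nonempty compact values. Suppose that $F:X\times C\times C\to2^{\mathbb R}$ is upper semicontinuous with nonempty values, and that, for all $x\in X$ and $u\in C$, the map $F(x,\cdot,u)$ is $\mathbb R_+$-convex and $F(x,u,u)=\{0\}$. Assume further:*

(i) *$T$ is densely pseudomonotone in the first argument with respect to $F$.*

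(ii) *$T(z,\cdot)$ is upper semicontinuous on $C$ for every $z\in C_0$, and $T(\cdot,u)$ is upper semicontinuous on each line segment in $C$ for every $u\in C$.*

(iii) *For some nonempty compact set $K\subseteq C$ and some $\tilde u\in C$, we have $\varphi(u,\tilde u,u)<0$ whenever $u\in C\setminus K$.*

*Then (SGIVIP) is solvable.*

We first express the convexity and continuity assumptions in terms of $\varphi$.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1:*

(a) *For all $w,u\in C$, the function $\varphi(w,\cdot,u)$ is convex and vanishes at $u$.*

(b) *Let $Z$ be either $[a,b]\times C\times\{u\}$ with $a,b,u\in C$, or $\{z\}\times C\times C$ with $z\in C_0$. Then the points of $Z$ at which $\varphi<0$ form an open subset of $Z$.*

**Proof.** (a) Let $x\in T(w,u)$ and $0<t<1$. By Definition 2.2, every element of $F(x,tv+(1-t)v',u)$ is at most $t\varphi(w,v,u)+(1-t)\varphi(w,v',u)$. Taking the supremum gives convexity, and $F(x,u,u)=\{0\}$ gives $\varphi(w,u,u)=0$.

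(b) Let $(w,v,u)\in Z$ and $\varphi(w,v,u)<c<0$. The set

$$
\Omega=\{(x,v',u'):F(x,v',u')\subseteq(-\infty,c)\}
$$

is open and contains the compact set $T(w,u)\times\{(v,u)\}$. Cover the latter by finitely many open boxes $G_j\times N_j\subseteq\Omega$ with $G_j\subseteq X$ and $(v,u)\in N_j\subseteq C\times C$. By (ii), all $(w',v',u')\in Z$ near $(w,v,u)$ satisfy $T(w',u')\subseteq\bigcup_jG_j$ and $(v',u')\in\bigcap_jN_j$. At these points $\varphi\leqslant c<0$. $\square$

**Proof of Theorem 3.1.** Suppose that (SGIVIP) has no solution. By Lemma 3.1(b), the sets

$$
U_z:=\{u\in C:\varphi(z,z,u)<0\},\qquad z\in C_0,
$$

are open in $C$. The argument has two parts.

(a) *The sets $U_z$ cover $C$.* Fix $u\in C$. Since $u$ is not a solution, $\varphi(u,v,u)<0$ for some $v\in C$. By Lemma 3.1(b) on the segment $[u,v]$, there is $t\in(0,1)$ such that $w=(1-t)u+tv$ satisfies $\varphi(w,v,u)<0$. Lemma 3.1(a) gives

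$$
\varphi(w,w,u)\leqslant t\,\varphi(w,v,u)<0 .
$$

Choose $w_0$ as in Definition 3.1. By Lemma 3.1(b) on the segment $[w,w_0]$, we have $\varphi(z,z,u)<0$ for all $z\in[w,w_0]$ near $w$. One of these points $z$ lies in $C_0$, and then $u\in U_z$.

(b) *This cover contradicts Brouwer's theorem.* Choose $v_1,\dots,v_n\in C_0$ such that the sets $V_i:=U_{v_i}$ cover $K$. Put $v_0:=\tilde u$ and $V_0:=C\setminus K$, which is open in $C$ because $Y$ is Hausdorff. Then $V_0,\dots,V_n$ cover $C$. By (iii) for $i=0$, and by (i) for $i\geqslant1$,

$$
\varphi(u,v_i,u)<0\quad\text{for all } u\in V_i. \tag{3.1}
$$

Define the continuous map $p:\Delta\to C$ by $p(\lambda)=\sum_i\lambda_iv_i$. The closed sets $A_i:=\{\lambda\in\Delta:p(\lambda)\notin V_i\}$ have no common point. Each contains the $i$th vertex of $\Delta$, by (3.1) and $\varphi(v_i,v_i,v_i)=0$. Hence

$$
g_i(\lambda):=\frac{\operatorname{dist}(\lambda,A_i)}{\sum_{j=0}^n\operatorname{dist}(\lambda,A_j)},\qquad i=0,\dots,n,
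$$

defines a continuous map $g:\Delta\to\Delta$. Let $\lambda$ be a fixed point of $g$, and put $u=p(\lambda)$. If $\lambda_i>0$, then $\lambda\notin A_i$, that is, $u\in V_i$. Lemma 3.1(a) and (3.1) now give

$$
0=\varphi(u,u,u)\leqslant\sum_{i:\,\lambda_i>0}\lambda_i\,\varphi(u,v_i,u)<0,
$$

a contradiction. $\square$

**Remark 3.1.** Every proof of Theorem 3.1 also proves Brouwer's theorem. Indeed, let $g:\Delta\to\Delta$ be continuous, and take $X=Y=\mathbb R^{n+1}$, $C=C_0=K=\Delta$ and

$$
T(w,u)=\{u-g(u)\},\qquad F(x,v,u)=\{\langle x,v-u\rangle\}.
$$

Condition (i) holds because $T$ does not depend on $w$, condition (iii) is vacuous, and the other assumptions are immediate. Testing a solution $\bar u$ with $v=g(\bar u)$ gives $-\|\bar u-g(\bar u)\|^2\geqslant0$, so $g(\bar u)=\bar u$.

**Remark 3.2.** If $F$ has compact values, as in [9], then its joint upper semicontinuity can be weakened to upper semicontinuity of $F(\cdot,v,\cdot)$ for each fixed $v\in C$.

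In this case $\varphi$ is finite, since $x\mapsto\max F(x,v,u)$ is upper semicontinuous on the compact set $T(w,u)$. Repeat the proof of Lemma 3.1(b) with $v$ fixed and with any real number in place of $0$. It shows that $\varphi(\cdot,v,u)$ is upper semicontinuous on segments and that each $U_z$ is open.

In part (a), choose $t$, $w$ and $w_0$ as before, and take $s_k\to0$ in $[0,1]$ with $z_k=(1-s_k)w+s_kw_0\in C_0$. Since $z_k$ is a convex combination of $u$, $v$ and $w_0$,

$$
\varphi(z_k,z_k,u)\leqslant(1-s_k)\,t\,\varphi(z_k,v,u)+s_k\,\varphi(z_k,w_0,u).
$$

The upper limit of the right-hand side is at most $t\varphi(w,v,u)<0$, so $u\in U_{z_k}$ for large $k$. Part (b) is unchanged.

## References

[1] C. Berge, Topological Spaces, Oliver and Boyd, Edinburgh, London, 1963.

[2] L.E.J. Brouwer, Über Abbildung von Mannigfaltigkeiten, Math. Ann. 71 (1911) 97–115.

[3] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

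[4] Y.Q. Chen, On semi-monotone operator theory and applications, J. Math. Anal. Appl. 231 (1999) 177–192.

[5] J. Cotrina, A. Svensson, Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769, 2020.

[6] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[7] G. Kassay, J. Kolumbán, Variational inequalities given by semi-pseudomonotone mappings, Nonlinear Anal. Forum 5 (2000) 35–50.

[8] S. László, A. Viorel, Densely defined equilibrium problems, arXiv:1405.2327, 2014.

[9] L.J. Lin, M.F. Yang, Q.H. Ansari, G. Kassay, Existence results for Stampacchia and Minty type implicit variational inequalities with multivalued maps, Nonlinear Anal. 61 (2005) 1–19.

[10] L.J. Lin, Z.T. Yu, On some equilibrium problems for multimaps, J. Comput. Appl. Math. 129 (2001) 171–183.

[11] D.T. Luc, Existence results for densely pseudomonotone variational inequalities, J. Math. Anal. Appl. 254 (2001) 291–308.

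[12] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[13] E. Tarafdar, On nonlinear variational inequalities, Proc. Amer. Math. Soc. 67 (1977) 95–98.
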